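\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}

\title{The Number of Stable Equilibria of\\ Gaussian Transformer Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian inputs, the mean-field Transformer with one attention head and an affine feed-forward layer reduces to a quadratic differential equation for a $d\times d$ covariance matrix. Alcalde, Ji and Zuazua identified a stabilizing regime for this equation, in which a scalar value matrix yields one globally attracting positive definite equilibrium. We determine how far this picture extends to other value matrices.

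Our main result is that the largest number of exponentially stable positive definite equilibria in this regime is $2^{\Theta(d^2)}$. The lower bound matches B\'ezout's bound up to the constant in the exponent. It holds with a diagonal value matrix within $1/d$ of $-I_d$, weights of polynomial size, and basins and convergence rates of inverse polynomial size. It also gives $2^{\Omega(d^2)}$ disjoint trapping regions for the exact softmax dynamics of $d+1$ tokens.

At the other extreme, for every non-scalar value matrix there is a feed-forward layer in the same regime with no positive definite equilibrium. This disproves an existence statement of Alcalde, Ji and Zuazua, which we restore under an additional matrix inequality.
\end{abstract}

\section{Introduction}

Transformers \cite{Vaswani} pass a sequence of tokens through many similar layers. A common way to study them is to treat the layer index as time and the tokens as a probability measure \cite{Geshkovski,Sander}. Gaussian measures provide explicit solutions of the resulting transport equation \cite{Castin}. Including an affine feed-forward layer, Alcalde, Ji and Zuazua \cite{AJZ} obtained the \emph{Gaussian Transformer}
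\begin{equation}\label{eq:GT}
\begin{cases}
\dot\mu=(A+V+V\Sigma B)\mu+b,\\
\dot\Sigma=\cF(\Sigma):=A\Sigma+\Sigma A^\top+V\Sigma B\Sigma+\Sigma B^\top\Sigma V^\top
\end{cases}
\end{equation}
for the mean $\mu\in\R^d$ and the covariance $\Sigma$. Here $A,b$ are the feed-forward parameters, $V$ is the value matrix and $B$ is the query--key matrix. For constant parameters they singled out the regime
\begin{equation}\label{eq:regime}
V\prec0,\qquad B\succ0,\qquad \Re(\spec(A))>0,
\end{equation}
in which the feed-forward layer expands and attention keeps the covariance bounded. We call such a triple $(A,B,V)$ \emph{stabilizing}. If $V$ is scalar, that is, a multiple of $I_d$, the covariance solves a Riccati equation, and one equilibrium attracts every $\Sigma_0\succ0$ \cite[Theorem 4.1]{AJZ}. For general $V$, \cite[Theorem 4.5]{AJZ} asserts that a positive definite equilibrium exists and gives a test for its local stability.

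In this paper, we ask how many stable equilibria a stabilizing triple can have. B\'ezout's theorem allows $2^{d(d+1)/2}$, but there are two obstacles to approaching that number. First, decoupled copies of a small example give only $2^{O(d)}$ equilibria. To do better, the off-diagonal entries of $\Sigma$ must carry independent information, although matrix multiplication couples each of them to a whole row and column. Second, there are only $O(d^2)$ parameters, all subject to \eqref{eq:regime}, while a general quadratic field on the same state space has order $d^6$ coefficients.

\subsection{Our contributions}

We call an equilibrium a \emph{sink} if its Jacobian has all eigenvalues in the open left half-plane. Our results are the following.
\begin{itemize}
\item The maximal number $\mathsf N(d)$ of positive definite sinks of a stabilizing triple satisfies
\[
\frac{1-o(1)}{4608}\,d^2\le\log_2\mathsf N(d)\le\frac{d(d+1)}2
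\]
(Theorem~\ref{thm:main}). The lower bound is a deterministic construction with $\|V+I_d\|\le1/d$.

\item With a smaller constant in the exponent, all the sinks can be made well conditioned. Each attracts a ball of radius $d^{-O(1)}$ at rate $d^{-O(1)}$, and survives rounding of the weights to $O(\log d)$ bits. The multistability then carries over to softmax attention on finitely many tokens (Corollary~\ref{cor:tokens}).

\item The minimal number of positive definite equilibria is zero. For fixed $V\prec0$ and $B\succ0$, one exists for all $A$ in \eqref{eq:regime} if and only if $V$ is scalar (Theorem~\ref{thm:none}). We give a sufficient condition for existence, and show that the stability test of \cite{AJZ} forces uniqueness and global convergence (Proposition~\ref{prop:repair}).
\end{itemize}

\subsection{Motivating the counting problem}

Two inputs attracted to the same sink become indistinguishable at large depth. Inputs attracted to different sinks remain distinguishable, even under small perturbations. Thus $\log_2\mathsf N(d)$ is the number of bits about its input that the model can retain in stable nondegenerate states. In the Riccati case this number is zero. We show that it can be a constant number of bits per weight.

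\subsection{Related work}

\paragraph{Long-time behavior of attention}
Apart from \cite{AJZ,Castin}, the closest work is that of Altafini \cite{Altafini}, who showed that stable consensus and bipartite consensus states can coexist for self-attention on the sphere. In those states all tokens lie on one line, whereas our equilibria have full rank. Oscillations and chaos in related models are studied in \cite{Li,James}. We know of no earlier example with two positive definite sinks in the regime \eqref{eq:regime}.

\paragraph{Associative memories}
Modern Hopfield networks have exponentially many attractors in the dimension, and their update rule is a form of attention \cite{Demircigil,Ramsauer}. There each stored pattern is a parameter of the model. Here the model has $O(d^2)$ parameters, and we do not prescribe the locations of the sinks.

\paragraph{Matrix equations and origin of the methods}
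Solutions of algebraic Riccati equations correspond to invariant subspaces \cite{LR}, so only $2^{O(d)}$ of them can be isolated. For more general matrix polynomial equations, Netzer and Thom \cite{NT} proved existence results. Our deterministic construction borrows the weights from Strassen's degeneration of matrix multiplication into independent scalar products \cite{Strassen}. The well-conditioned one adapts the Kac--Rice count of critical points of spin glasses \cite{ABC} to a random function with $O(d^2)$ coefficients. We also use primal--dual dynamics \cite{AHU}, singular perturbations \cite{KKO}, and the general strategy of realizing a prescribed vector field as a reduced system \cite{Polacik}. Here the realization has to cost only a constant factor in the matrix size.

\subsection{Organization of the paper}

Section~\ref{sec:setting} introduces a quantitative notion of sink. Section~\ref{sec:existence} treats existence and uniqueness, and Section~\ref{sec:count} proves the main theorem. Section~\ref{sec:conclusions} lists open questions. Three technical proofs are given in Appendix~\ref{app}.

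\section{Transformer dynamics with constant parameters}\label{sec:setting}

We write $\Sym(N)$ for the real symmetric $N\times N$ matrices, $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\cS(M):=M+M^\top$. Definite matrices are always symmetric. In this notation $\cF(\Sigma)=\cS(A\Sigma+V\Sigma B\Sigma)$. For invertible $R$, the substitution $\Sigma\mapsto R\Sigma R^\top$ changes the parameters by
\begin{equation}\label{eq:coords}
(A,B,V)\mapsto(RAR^{-1},\,R^{-\top}BR^{-1},\,RVR^{-1}).
\end{equation}
If $\Sigma\succ0$ is an equilibrium, then $\tr(\Sigma^{-1}\cF(\Sigma))=0$ gives
\begin{equation}\label{eq:trace}
\tr(A+V\Sigma B)=0.
\end{equation}
If $V\prec0$ and $B\succ0$, then with $c_0=\lambda_{\min}(-V)\lambda_{\min}(B)$,
\begin{equation}\label{eq:dissip}
\tr\cF(\Sigma)\le2|A||\Sigma|-2c_0|\Sigma|^2.
\end{equation}

\subsection{Quantitative sinks}

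A \emph{quadratic map} is a polynomial map of degree at most two between Euclidean spaces. Its norm is $\|f\|:=|f(0)|+\|Df(0)\|+\|D^2f\|$.

\begin{definition}
Let $L\ge2$. A zero $y_*$ of a quadratic vector field $f$ is an \emph{$L$-sink} if $\|f\|\le L$, $|y_*|\le L$, and there is $0\prec\Pi\preceq LI$ with $\cS(\Pi\,Df(y_*))\preceq-I$.
\end{definition}

By Lyapunov's theorem, a zero is a sink exactly when it is an $L$-sink for some $L$. The value of $L$ controls the basin and the rate of convergence.

\begin{lemma}\label{lem:basin}
Let $y_*$ be an $L$-sink and $h(y):=\langle\Pi(y-y_*),y-y_*\rangle$. Then $\|Df(y_*)^{-1}\|\le2L$. The ellipsoid $\mathcal E:=\{h\le(16L^6)^{-1}\}$ contains the ball of radius $L^{-6}$ about $y_*$, lies in the unit ball about $y_*$, and satisfies $\langle\nabla h,f\rangle\le-h/(2L)$ on $\mathcal E$.
\end{lemma}

The proof is in Appendix~\ref{app:basin}. In particular, the ellipsoids of distinct $L$-sinks are disjoint. An affine change of variables or a rescaling of time turns $L$-sinks into $L^{O(1)}$-sinks, provided that it and its inverse have norm $L^{O(1)}$. We use this without further comment.

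\subsection{Persistence under fast relaxation}

The next lemma is a quantitative form of a standard fact about singular perturbations \cite{KKO}. It is proved in Appendix~\ref{app:slowfast}.

\begin{lemma}\label{lem:slowfast}
There is an absolute constant $\kappa$ with the following property. Let $f,r_1,r_2$ be quadratic maps and $H$ a linear map, all of norm at most $L$. Let $\Gamma\succeq\frac12I$ be self-adjoint and $0<\delta\le\eps\le L^{-\kappa}$. Suppose that $y\mapsto f(y,Hy)$ has $s$ distinct $L$-sinks $y_*$. Then
\[
\dot y=f(y,z)+\eps r_1(y,z),\qquad \delta\dot z=-\Gamma(z-Hy)+\eps r_2(y,z)
\]
has $s$ distinct $L'$-sinks, where $L'=(L(1+\|\Gamma\|)/\delta)^\kappa$. They lie within $L^\kappa\eps$ of the points $(y_*,Hy_*)$. The variable $z$ may be absent.
\end{lemma}

\section{Existence and uniqueness of equilibria}\label{sec:existence}

We begin with the smallest possible number of equilibria.

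\begin{theorem}\label{thm:none}
Let $V\prec0$ and $B\succ0$. The field $\cF$ has a positive definite zero for every $A$ with $\Re(\spec(A))>0$ if and only if $V$ is scalar. For example, it has none when
\[
A=\begin{pmatrix}1&7\\0&1\end{pmatrix},\qquad B=I_2,\qquad V=\begin{pmatrix}-1&1/2\\1/2&-1\end{pmatrix}.
\]
\end{theorem}

\begin{proof}
If $V=-\eta I_d$, the equilibrium condition is the Lyapunov equation $\cS(\Sigma^{-1}A)=2\eta B$, which has a positive definite solution. Assume from now on that $V$ is not scalar.

\emph{Case $d=2$.} We find $A$ for which no zero $\Sigma\succeq0$ of $\cF$ satisfies \eqref{eq:trace}. By \eqref{eq:coords} we may take $B=I_2$. Then $V$ need not be symmetric, but it has two distinct negative eigenvalues. A rotation makes its diagonal entries equal, and rescaling $\Sigma$ and $V$ inversely makes them $-1$. The eigenvalues are now $-1\pm\sqrt{V_{12}V_{21}}$. After a reflection,
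\[
V=\begin{pmatrix}-1&\beta\\ \gamma&-1\end{pmatrix},\quad \beta,\gamma>0,\quad\beta\gamma<1.
\qquad\text{Take}\quad A=\begin{pmatrix}1&\omega\\0&1\end{pmatrix},\quad\omega>0.
\]
Suppose that $\Sigma=\left(\begin{smallmatrix}x&y\\y&z\end{smallmatrix}\right)\succeq0$ is a zero satisfying \eqref{eq:trace}. Then $\Sigma\ne0$ and $A+V\Sigma=\left(\begin{smallmatrix}-y'&x'\\-z'&y'\end{smallmatrix}\right)$ for some $x',y',z'$. The equation $\cF(\Sigma)=0$ says that the cross product of $(x',y',z')$ and $(x,y,z)$ vanishes. Hence $(x',y',z')=t(x,y,z)$ for some $t\in\R$, that is,
\[
x=1+(\beta+t)y,\qquad z=1+(\gamma-t)y,\qquad y=\gamma x+tz,\qquad\omega=y-\beta z+tx.
\]
If $t<0$, then $0<\omega\le y\le\gamma x\le\gamma(1+\beta y)$, so $\omega\le\gamma/(1-\beta\gamma)$.

If $t\ge0$, then $y\ge\gamma x\ge0$ and $x\ge1$. Multiplying the second equation by $x$ and the third by $y$ gives
\[
0\le xz-y^2=x-ty(x+z),
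\]
so $ty\le1$. Therefore $t\le tx\le ty/\gamma\le1/\gamma$. It follows that $x\le2+\beta y$ and $tz\le t+\gamma ty\le1/\gamma+\gamma$. The third equation now yields $(1-\beta\gamma)y\le3\gamma+1/\gamma$. In both cases,
\[
\omega\le\omega_0:=\frac{3\gamma+1/\gamma}{1-\beta\gamma}+\frac1\gamma.
\]
Any $\omega>\omega_0$ therefore works. For $\beta=\gamma=\frac12$ we have $\omega_0=20/3<7$.

\emph{Case $d>2$.} After an orthogonal change of coordinates, $V=\diag(v_j)$ with $v_1\ne v_2$. Let $V_2,B_2$ be the leading $2\times2$ blocks, and let $A_2$ be given by the first case. Suppose that $A=A_2\oplus\eps I_{d-2}$ has an equilibrium $\Sigma_\eps\succ0$ for every small $\eps>0$. These equilibria are bounded by \eqref{eq:dissip}. For $j\ge3$, the $(j,j)$ entry of the equation gives
\[
\eps(\Sigma_\eps)_{jj}\ge|v_j|\lambda_{\min}(B)|\Sigma_\eps e_j|^2.
\]
Along a sequence $\eps\to0$ we thus have $\Sigma_\eps\to\Sigma_2\oplus0$ with $\Sigma_2\succeq0$. In the limit, $\Sigma_2$ is an equilibrium for $(A_2,B_2,V_2)$ that satisfies \eqref{eq:trace}, a contradiction.
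\end{proof}

\begin{remark}[Comparison with \cite{AJZ}]
Theorem~\ref{thm:none} contradicts the existence claim in \cite[Theorem 4.5(1)]{AJZ} and the corresponding row of Table 1 there. That proof applies the Poincar\'e--Hopf theorem to a set of positive definite matrices which is not compact. Its closure contains singular matrices, where the field is not transversal to the boundary and may vanish.
\end{remark}

The next result restores existence under an extra hypothesis. It also shows that the local stability test of \cite[Theorem 4.5(1)]{AJZ} is a global one.

\begin{proposition}\label{prop:repair}
Let $V\prec0$ and $B\succ0$.
\begin{enumerate}
\item If $BA+A^\top B\succ0$, then $\cF$ has a positive definite zero.
\item If a zero $\Sigma_*\succ0$ satisfies $\Sigma_*^{-1}V+V\Sigma_*^{-1}\prec0$, then it attracts every $\Sigma_0\succ0$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Consider the compact convex set $\mathcal K=\{\Sigma\succeq\eps B^{-1},\ \tr\Sigma\le\rho\}$. If $w\ne0$ and $\Sigma w=\eps B^{-1}w$, then
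\[
w^\top\cF(\Sigma)w=\eps\,w^\top B^{-1}(BA+A^\top B)B^{-1}w+2\eps^2w^\top VB^{-1}w,
\]
which is positive for small $\eps$. For large $\rho$, \eqref{eq:dissip} gives $\tr\cF(\Sigma)<0$ when $\tr\Sigma=\rho$. Hence $\cF$ points into $\mathcal K$ on the whole boundary. By Brouwer's theorem, the map $\Sigma\mapsto\operatorname{proj}_{\mathcal K}(\Sigma+\cF(\Sigma))$ has a fixed point. There $\cF$ lies in both the normal and the tangent cone of $\mathcal K$, so it vanishes.

2. Put $P=\Sigma_*^{-1}$, $\Delta=\Sigma-\Sigma_*$ and $M_*=A+V\Sigma_*B$, so that $\cS(PM_*)=0$ and $\tr M_*=0$. The function $\tr(P\Sigma)-\log\det\Sigma$ is a Gaussian relative entropy up to constants, and its sublevel sets are compact in the open cone. Its derivative along the flow is
\[
2\tr\big((M_*+V\Delta B)(\Sigma P-I)\big)=2\tr(V\Delta B\Delta P)=\tr\big((PV+VP)\Delta B\Delta\big),
\]
which is negative unless $\Delta=0$.
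\end{proof}

\section{The number of stable equilibria}\label{sec:count}

\begin{table}[t]
\centering\small
\caption{Positive definite equilibria of the covariance equation in the regime \eqref{eq:regime}.}
\label{tab}
\medskip
\begin{tabular}{lll}
\hline
\textbf{Parameters}&\textbf{Equilibria}&\textbf{Reference}\\
\hline
$V$ scalar&one, globally attracting&\cite[Theorem 4.1]{AJZ}\\
$BA+A^\top B\succ0$&at least one&Proposition~\ref{prop:repair}\\
any $B$, any non-scalar $V$, suitable $A$&none&Theorem~\ref{thm:none}\\
suitable $A,B,V$ with $\|V+I_d\|\le1/d$&$2^{\Omega(d^2)}$ sinks&Theorem~\ref{thm:main}\\
arbitrary&at most $2^{d(d+1)/2}$ sinks&Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

We now state the main result. Table~\ref{tab} places it next to those of Section~\ref{sec:existence}.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:GT} with constant parameters.
\begin{enumerate}
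\item For all $A,B,V$, the field $\cF$ has at most $2^{d(d+1)/2}$ sinks.
\item If $n\ge1$ and $d\ge48n$, some stabilizing triple has at least $2^{n(n+1)/2}$ positive definite sinks.
\item There are absolute constants $c,\kappa>0$ such that, for all large $d$, some stabilizing triple with $\|A\|,\|B\|,\|B^{-1}\|\le d^\kappa$ has at least $2^{cd^2}$ distinct $d^\kappa$-sinks $\Sigma_*\succeq d^{-\kappa}I_d$.
\end{enumerate}
In parts 2 and 3, $V$ is diagonal and $\|V+I_d\|\le1/d$. Moreover, for every $b$, each of these sinks is the covariance of an exponentially stable equilibrium of the full system \eqref{eq:GT}.
\end{theorem}

Part 1 is B\'ezout's inequality: a system of $m$ real equations of degree at most two in $m$ unknowns has at most $2^m$ solutions with invertible Jacobian \cite[Section 11.5]{BCR}. For parts 2 and 3, we first show that \eqref{eq:GT} reproduces the sinks of a larger class of matrix equations. We then construct two members of this class with many sinks.

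\subsection{Realization of matrix equations}\label{ss:real}

A \emph{link of width $r$} is a linear map on $\Sym(N)$ of the form
\[
\mathcal L(Y)=\cS\big(U\,\cS(U'^\top Y\Lambda)\,\Lambda^\top\big),\qquad U,U',\Lambda\in\R^{N\times r}.
\]
We need two examples.
\begin{itemize}
\item[(L1)] For $M,M'\in\R^{N\times N}$, the map $Y\mapsto\cS(MYM')$ is a link of width $2N$. Take $U=(0\ \ M)$, $U'=(M'\ \ 0)$ and $\Lambda=(I\ \ I)$.
\item[(L2)] Let $a,w\in\R^N$ be supported in a common set of $r$ indices. The map that multiplies each entry $Y_{xy}$ by $-(a_xw_y+a_yw_x)^2$ is a link of width $r$. Take for $U'=-U$ and $\Lambda$ the corresponding $r$ columns of $\diag(a)$ and $\diag(w)$, respectively.
\end{itemize}
Our larger class consists of the fields
\begin{equation}\label{eq:class}
F(Y)=C+\cS(GY+WY^2)+\sum_{\alpha=1}^k\mathcal L_\alpha(Y),\qquad Y\in\Sym(N),
\end{equation}
where $C\in\Sym(N)$, the matrices $G,W$ are arbitrary, and $\mathcal L_\alpha$ is a link of width $r_\alpha$. No sign condition is imposed on the coefficients or on $Y$.

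\begin{proposition}[Realization]\label{prop:real}
Let $2(N+\sum_\alpha r_\alpha)\le d\le L$. Suppose that all matrices defining \eqref{eq:class} have norm at most $L$, and that $F$ has $s$ distinct $L$-sinks. Then there is a stabilizing triple in dimension $d$ for which $\cF$ has $s$ distinct $L'$-sinks $\Sigma_*\succeq I_d/L'$. Here $L'=L^{\kappa_k}$, and $\kappa_k$ depends only on $k$. Moreover, $V$ is diagonal and
\[
\|V+I_d\|\le1/d,\qquad\|A\|,\|B\|,\|B^{-1}\|\le L',\qquad\|A+V\Sigma_*B\|\le1/4.
\]
\end{proposition}

\begin{proof}
Throughout, $O(\theta)$ denotes a quadratic map of norm at most $L^{O(1)}\theta$. The exponent does not depend on the parameters $\lambda,\eps$ introduced below.

\emph{Step 1: removing a link.} Let $\mathcal L_k$ be given by $U,U',\Lambda\in\R^{N\times r}$. For $\lambda\ge1$, define matrices of size $N+r$ by
\[
\hat W=\begin{pmatrix}W&\lambda U\\ \lambda U'^\top&0\end{pmatrix},\qquad
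\hat G=\begin{pmatrix}G&0\\0&-\frac12\lambda^4I\end{pmatrix},\qquad
Y_0=\lambda\begin{pmatrix}0&\Lambda\\ \Lambda^\top&0\end{pmatrix}.
\]
Write $\hat Y\in\Sym(N+r)$ as
\[
\hat Y=Y_0+X,\qquad X=\begin{pmatrix}Y&\lambda^{-2}K\\ \lambda^{-2}K^\top&\lambda^{-2}Z\end{pmatrix},
\]
and consider the field
\[
\hat F(\hat Y)=\Big(C+\sum_{\alpha<k}\mathcal L_\alpha(Y)\Big)\oplus0+\cS(\hat GX+\hat WX\hat Y).
\]
Since $X\hat Y=\hat Y^2-Y_0\hat Y$, this field has the form \eqref{eq:class} with $k-1$ links. Their matrices are padded with zero rows, so their widths are unchanged. Expanding $X\hat Y=XY_0+X^2$ gives
\[
\hat WX\hat Y=\begin{pmatrix}WY^2+UZ\Lambda^\top+O(\lambda^{-1})&O(\lambda)\\ O(\lambda)&\lambda^2U'^\top Y\Lambda+O(\lambda^{-1})\end{pmatrix}.
\]
The flow of $\hat F$ is therefore
\begin{align*}
\dot Y&=F(Y)-\mathcal L_k(Y)+\cS(UZ\Lambda^\top)+O(\lambda^{-1}),\\
\lambda^{-4}\dot K&=-\tfrac12K+O(\lambda^{-1}),\\
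\lambda^{-4}\dot Z&=-\big(Z-\cS(U'^\top Y\Lambda)\big)+O(\lambda^{-1}).
\end{align*}
Substituting $Z=\cS(U'^\top Y\Lambda)$ in the leading part of the first equation gives $F(Y)$. Take $\lambda$ to be a sufficiently large fixed power of $L$. By Lemma~\ref{lem:slowfast}, $\hat F$ has $s$ distinct $L^{O(1)}$-sinks, and its matrices have norm $L^{O(1)}$.

We repeat this step $k$ times and rename $N$ and $L$. We may then assume that $F(Y)=C+\cS(GY+WY^2)$ and $2N\le d$.

\emph{Step 2: passing to a covariance equation.} Replacing $F(Y)$ by $\theta F(Y/\theta)$ divides $W$ by $\theta$. We may thus assume $\|W\|\le d^{-q}$, where $q$ is a large absolute constant fixed in Step 3.

For $1\le j\le d-N$, put $\nu_j=1+j/(2d^2)$. Let $S=\diag(s_j)$, where $s_j=\nu_j+\nu_j^{-1}$ for $j\le N$ and $s_j=\nu_j$ otherwise. Let $J$ consist of the first $N$ columns of $I_{d-N}$. Define
\[
\Omega=\begin{pmatrix}0&-J^\top\\J&0\end{pmatrix},\qquad
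T=\begin{pmatrix}I&-WJ^\top\\0&I\end{pmatrix},\qquad
E=T\begin{pmatrix}\eps G&0\\0&-S\end{pmatrix}T^{-1},
\]
and take the parameters
\[
\tilde V=E+\Omega-\tfrac12\eps^2(C\oplus0),\qquad\tilde A=E-2\tilde V,\qquad\tilde B=I_d.
\]
As $\Omega$ is skew-symmetric, $\cS(\tilde A+\tilde V)=\eps^2(C\oplus0)$. Hence
\[
\cF(I_d+\Delta)=\eps^2(C\oplus0)+\cS(E\Delta+\tilde V\Delta^2).
\]
Put $\Delta=\eps TXT^\top$ and use the time variable $\eps t$. The covariance equation becomes
\[
\dot X=C\oplus0+\cS\Big(\diag(G,-S/\eps)X+(T^{-1}\tilde VT)X(T^\top T)X\Big).
\]
The upper left block of $T^\top T$ is $I_N$. That of $T^{-1}\Omega T$ is $WJ^\top J=W$, so that of $T^{-1}\tilde VT$ is $W+O(\eps)$. With $X=\left(\begin{smallmatrix}Y&K\\K^\top&Z\end{smallmatrix}\right)$, we obtain
\[
\dot Y=f(Y,K,Z)+O(\eps),\qquad\eps\dot K=-KS+O(\eps),\qquad\eps\dot Z=-SZ-ZS+O(\eps),
\]
where $f$ does not depend on $\eps$ and $f(Y,0,0)=F(Y)$. Take $1/\eps$ to be a sufficiently large fixed power of $L$. Lemma~\ref{lem:slowfast} gives $s$ distinct $L^{O(1)}$-sinks. Its bound on $|X|$ at these sinks is independent of $\eps$, so we may also ensure $\|\Delta\|\le\frac12$ at each of them.

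\emph{Step 3: the sign conditions.} Let $V_0,A_0$ be the values of $\tilde V,\tilde A$ at $W=0$ and $\eps=0$. After a permutation of coordinates, they are direct sums of the blocks
\[
\begin{pmatrix}0&-1\\1&-s_j\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&2\\-2&s_j\end{pmatrix}\qquad(j\le N),
\]
respectively, and of the scalars $-\nu_j$ and $\nu_j$ for $j>N$. The eigenvalues of $V_0$ are the numbers $-\nu_j$, together with $-\nu_j^{-1}$ for $j\le N$. They are simple, lie within $1/(2d)$ of $-1$, and are at least $1/(4d^2)$ apart. In a $2\times2$ block, the eigenvector for $-\nu$ is $(1,\nu)^\top$. So $V_0$ has an eigenbasis with condition number $O(d^2)$. The eigenvalues of $A_0$ have real part at least $1$, and $A_0$ has an eigenbasis with bounded condition number.

Now take $q$ large and $\eps$ small as above. The Bauer--Fike theorem gives $\Re(\spec(\tilde A))>0$. In the eigenbasis of $V_0$, the matrix $\tilde V$ is a real perturbation of a diagonal matrix, and the perturbation is much smaller than the spectral gaps. Its Gershgorin discs are disjoint, so each contains one eigenvalue, which must be real. Its eigenvectors differ from the coordinate vectors by at most a constant times the ratio of the perturbation to the gap. Hence $V:=R\tilde VR^{-1}$ is diagonal for a real $R$ with $\|R^{\pm1}\|\le d^{O(1)}$, and $\|V+I_d\|\le1/d$. Applying \eqref{eq:coords} with this $R$ produces a stabilizing triple $(A,B,V)$ and sinks $\Sigma_*\succeq\frac12RR^\top$.

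Finally, replacing $(A,B)$ by $(\delta A,\delta B)$ multiplies $\cF$ by $\delta$. A choice $\delta=L^{-O(1)}$ gives $\|A+V\Sigma_*B\|\le\frac14$ at all the sinks.
\end{proof}

Since $V\preceq-\frac12I_d$, the last bound makes $A+V+V\Sigma_*B$ a stable matrix. The Jacobian of \eqref{eq:GT} is block triangular. Thus the final assertions of Theorem~\ref{thm:main} hold for every triple obtained from Proposition~\ref{prop:real}.

The next lemma turns nondegenerate solutions of an equation into sinks.

\begin{lemma}\label{lem:residual}
Let $\Phi:\R^m\to\R^m$ be quadratic, with $\|\Phi\|\le L$. Let $u_*$ be a zero with $|u_*|\le L$ and $\|D\Phi(u_*)^{-1}\|\le L$. Then $(u_*,0)$ is an $L^{O(1)}$-sink of
\begin{equation}\label{eq:residual}
\dot u=-D\Phi(u)^\top r,\qquad\dot r=\Phi(u)-r.
\end{equation}
\end{lemma}

\begin{proof}
By the singular value decomposition of $D\Phi(u_*)$, the Jacobian is orthogonally similar to a direct sum of blocks $J_\sigma$ with $\sigma\ge1/L$. Here
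\[
J_\sigma=\begin{pmatrix}0&-\sigma\\ \sigma&-1\end{pmatrix},\qquad\text{and}\qquad
\Pi_\sigma=\begin{pmatrix}1+\frac1{2\sigma^2}&-\frac1{2\sigma}\\-\frac1{2\sigma}&1\end{pmatrix}\succ0
\]
satisfies $\cS(\Pi_\sigma J_\sigma)=-I_2$.
\end{proof}

\subsection{A deterministic construction}

We scale the entries of two matrices so that their product splits into $n(n+1)/2$ almost independent equations, each with two solutions.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
\emph{The equation.} Let $m=n-1$, and let $i,j,k$ range over $\{0,\dots,m\}$. Following Strassen \cite{Strassen}, put
\[
\omega(i,j)=\tfrac12\big(i-\tfrac m3\big)^2+2\big(i-\tfrac m3\big)\big(j-\tfrac m3\big)+\tfrac12\big(j-\tfrac m3\big)^2,
\]
so that $\omega(i,k)+\omega(k,j)+\omega(i,j)=(i+j+k-m)^2$.

Consider $P,Q\in\R^{2n\times2n}$ made of $2\times2$ blocks. A block is zero when its two indices sum to more than $m$. The other blocks are
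\[
P_{ik}=\eta^{\omega(i,k)}p_{ik},\qquad Q_{kj}=\eta^{\omega(k,j)}q_{kj},
\]
where $p_{ik},q_{kj}$ have off-diagonal entries $1$ and free diagonal entries. Let $u$ collect the free entries of $P$ and $Q$. Let $\mathbf 1$ be the $2\times2$ matrix of ones, and define
\[
T_{ij}=\eta^{-\omega(i,j)}\mathbf 1,\qquad\Phi(u)=\big((PQ-T)_{ij}\big)_{i+j\le m}.
\]
For $\eta>0$, the equation $\Phi(u)=0$ is equivalent to
\begin{equation}\label{eq:strassen}
\sum_{k\le m-\max(i,j)}\eta^{(i+j+k-m)^2}p_{ik}q_{kj}=\mathbf 1\qquad(i+j\le m).
\end{equation}
At $\eta=0$, this is one equation $p_{ik}q_{kj}=\mathbf 1$ for each triple with $i+j+k=m$. There are $n(n+1)/2$ such triples, and every unknown occurs in exactly one of them. If $x_1,x_2$ and $z_1,z_2$ are the diagonal entries of $p_{ik}$ and $q_{kj}$, the equation reads
\[
x_1z_1=0,\qquad x_2z_2=0,\qquad x_1+z_2=1,\qquad x_2+z_1=1.
\]
It has the solutions $(x_1,x_2,z_1,z_2)=(1,1,0,0)$ and $(0,0,1,1)$, both with invertible Jacobian. Apply the implicit function theorem to \eqref{eq:strassen}. We can then fix $\eta>0$ so that $\Phi$ has $2^{n(n+1)/2}$ zeros with invertible Jacobian.

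\emph{The dynamics.} Split the indices of $\R^{6n}$ into three \emph{parts} of size $2n$. Within its part, an index $x$ has a \emph{level} $l(x)\in\{0,\dots,m\}$, which is the number of its $2\times2$ block, and a \emph{color} in $\{1,2\}$, which is its position in that block. Consider the affine space of matrices
\begin{equation}\label{eq:Y}
Y=\begin{pmatrix}0&P&R\\P^\top&0&Q\\R^\top&Q^\top&0\end{pmatrix},
\end{equation}
with $P,Q$ as above and $R_{ij}=0$ for $i+j>m$. Let $r$ collect the remaining entries of $R$, and let $Y^\circ$ be the matrix with $u=0$ and $r=0$. An entry $Y_{xy}$ is constant on this space exactly in the following cases, in which we call it \emph{frozen}:
\begin{itemize}
\item[(a)] $x$ and $y$ are in the same part;
\item[(b)] exactly one of them is in part 2, and their colors differ;
\item[(c)] $l(x)+l(y)>m$.
\end{itemize}

Let $F_0(Y)=C+\cS(GY+WY^2)$, where
\[
W=\diag(\tfrac12I,-\tfrac32I,\tfrac12I),\qquad G=\diag(-\tfrac12I,\tfrac12I,-\tfrac12I),
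\]
and the only nonzero blocks of $C$ are $C_{13}=C_{31}^\top=-T$. At a matrix \eqref{eq:Y}, the blocks $(1,2)$, $(2,3)$ and $(1,3)$ of $F_0(Y)$ are
\[
-RQ^\top,\qquad-P^\top R,\qquad PQ-T-R.
\]
So the entries of $F_0$ that are not frozen form exactly the field \eqref{eq:residual}. By Lemma~\ref{lem:residual}, that field has $2^{n(n+1)/2}$ sinks.

\emph{Freezing the entries.} For $\tau>1$, we use six links of type (L2).
\begin{itemize}
\item[(a)] For each part, $w$ is its indicator and $a=\tau w$. The total width is $6n$.
\item[(b)] For each color, $a$ is $\tau$ times the indicator of that color in part 2, and $w$ is the indicator of the other color in parts 1 and 3. The total width is $6n$.
\item[(c)] We take $a_x=w_x=\tau^{2l(x)-m-1/2}$ for all $x$. The width is $6n$.
\end{itemize}
Their sum $\mathcal L$ multiplies $Y_{xy}$ by a number $-\Gamma_{xy}$. We have $\Gamma_{xy}\ge\tau^2$ on frozen entries and $0\le\Gamma_{xy}\le4\tau^{-2}$ on the others.

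Set $F(Y)=F_0(Y)+\mathcal L(Y-Y^\circ)$. Apply Lemma~\ref{lem:slowfast} with $\eps=\delta=\tau^{-2}$ and $H=0$, taking for $z$ the frozen entries of $Y-Y^\circ$. For large $\tau$, it shows that $F$ has $2^{n(n+1)/2}$ sinks. This field has the form \eqref{eq:class} with $N+\sum r_\alpha=24n$, and Proposition~\ref{prop:real} completes the proof.
\end{proof}

\subsection{A well-conditioned construction}

The preceding construction uses widely separated scales. To avoid them, we start from a random matrix equation. The following lemma is proved in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
There is an absolute constant $k_0$ such that, for all large $n$, some map
\[
\Psi(X)=\zeta X-C+\sum_\alpha\Psi_\alpha(X)^\top,\qquad X\in\R^{n\times n},
\]
has at least $2^{n^2}$ zeros with $|X|\le n$ and $\|D\Psi(X)^{-1}\|\le160n^2$. Here $|\zeta|\le1$, $|C|\le19n$, and the sum has at most $k_0$ terms. Each $\Psi_\alpha(X)$ is a product of at most $k_0$ factors, each equal to $X$ or to a constant matrix of operator norm at most $3\sqrt n$.
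\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
\emph{Reduction to degree two.} Introduce matrices $X_0=X,X_1,\dots,X_m$, with $m=O(1)$, for the constant factors and the partial products in Lemma~\ref{lem:random}. Then $\Psi(X)=0$ is equivalent to the quadratic system $\Phi(X_0,\dots,X_m)=0$ given by
\[
\zeta X_0-C+\sum_\alpha X_{j(\alpha)}^\top=0,\qquad X_j-h_j=0\quad(1\le j\le m),
\]
where $h_j$ is a constant or a product of two earlier unknowns. To invert $D\Phi$ at a zero, solve the last $m$ linearized equations successively and substitute into the first. This leaves an equation with operator $D\Psi(X)$. Hence $\Phi$ has $2^{n^2}$ zeros of norm $n^{O(1)}$ with $\|D\Phi^{-1}\|\le n^{O(1)}$.

By Lemma~\ref{lem:residual}, the field \eqref{eq:residual} has $2^{n^2}$ distinct $n^{O(1)}$-sinks. Write it as $g_0+g_1w+g_2(w)$, where $w=(w_j)$ is a tuple of $O(1)$ matrices of size $n\times n$. Each component of $g_1w$ is a linear combination of the $w_j$ and their transposes. Each component of $g_2(w)$ is a sum of products $P_\beta Q_\beta$, with each factor equal to some $\pm w_j$ or $\pm w_j^\top$. We give a separate index $\beta$ to each of the $O(1)$ occurrences of a product.

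\emph{Reduction to one square.} Let $\iota w\in\Sym(N)$, with $N=O(n)$, be the direct sum over all $j$ and $\beta$ of the matrices
\[
\begin{pmatrix}0&w_j\\w_j^\top&0\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}0&P_\beta&0\\P_\beta^\top&0&Q_\beta\\0&Q_\beta^\top&0\end{pmatrix}.
\]
For $Y\in\Sym(N)$, define $(\pi Y)_j$ as follows. Take the block of $Y$ at position $(1,2)$ of the summand $j$. Add the blocks at position $(1,3)$ of the summands $\beta$ that occur in the $j$-th component of $g_2$. Then $\pi\iota w=w$ and $\pi((\iota w)^2)=g_2(w)$. Set
\[
F(Y)=\iota(g_0+g_1\pi Y)-\lambda(Y-\iota\pi Y)+Y^2.
\]
In the coordinates $w=\pi Y$ and $z=Y-\iota w\in\ker\pi$, the flow is
\[
\dot w=g_0+g_1w+\pi\big((\iota w+z)^2\big),\qquad
\lambda^{-1}\dot z=-z+\lambda^{-1}(\mathrm{id}-\iota\pi)\big((\iota w+z)^2\big).
\]
Take $\lambda$ to be a large fixed power of $n$. By Lemma~\ref{lem:slowfast}, $F$ has $2^{n^2}$ distinct $n^{O(1)}$-sinks.

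Each $n\times n$ block of the linear part of $F(Y)$ is a linear combination of blocks of $Y$, with coefficients of size $n^{O(1)}$. Here we use that transposed blocks of $Y$ are again blocks of $Y$. So the linear part is a sum of $O(1)$ terms $MYM'$. Being symmetric, it equals the sum of the terms $\cS(\frac12MYM')$. By (L1), $F$ has the form \eqref{eq:class} with $W=\frac12I$, $k=O(1)$ and $2(N+\sum r_\alpha)\le K_0n$, for an absolute constant $K_0$. Given a large $d$, apply Proposition~\ref{prop:real} with $n=\lfloor d/K_0\rfloor$.
\end{proof}

\begin{remark}[Finite precision]
By Lemma~\ref{lem:basin}, each sink in part 3 attracts a ball of radius $d^{-O(1)}$ at an exponential rate $d^{-O(1)}$. By Lemma~\ref{lem:slowfast} without $z$, all of them persist as positive definite sinks when the weights are perturbed by a sufficiently small inverse power of $d$. Thus $O(\log d)$ bits per weight suffice.
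\end{remark}

\subsection{Finitely many tokens}

The polynomial bounds let us drop the Gaussian assumption. Consider the particle system behind \eqref{eq:GT}, with $b=0$:
\begin{equation}\label{eq:tokens}
\dot x_i=Ax_i+V\,\frac{\sum_{j=1}^me^{x_j^\top Bx_i}x_j}{\sum_{j=1}^me^{x_j^\top Bx_i}},\qquad i=1,\dots,m.
\end{equation}

\begin{corollary}\label{cor:tokens}
For all large $d$, there is a stabilizing triple with $\|A\|,\|B^{\pm1}\|,\|V\|\le d^{O(1)}$ and the following property. For every $d<m\le d^2$, the system \eqref{eq:tokens} has $2^{cd^2}$ disjoint compact forward-invariant sets. Each has nonempty interior and is invariant under permutations of the tokens.
\end{corollary}

\begin{proof}
Take $(A,B,V)$ from Theorem~\ref{thm:main}, part 3, and use the weights $(\delta A,\delta B,V)$. Let $\mu,\Sigma$ denote the empirical mean and covariance of the tokens. For a sink $\Sigma_*$ with ellipsoid $\mathcal E$ as in Lemma~\ref{lem:basin}, put $\mathcal U=\{|\mu|\le1,\ \Sigma\in\mathcal E\}$. These sets are disjoint, compact and permutation invariant. Since $m>d$, some configuration has moments $(0,\Sigma_*)$, so $\mathcal U$ has nonempty interior.

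On $\mathcal U$ we have $\rho:=\max_i|x_i|\le d^{O(1)}$. The quotient in \eqref{eq:tokens} is the gradient of $\xi\mapsto\log\sum_je^{x_j^\top\xi}$ at $\xi=\delta Bx_i$. At $\xi=0$, this function has gradient $\mu$ and Hessian $\Sigma$. Its third derivative is a third central moment, so it is bounded by $8\rho^3$ everywhere. Hence
\[
\dot x_i=V\mu+\delta(A+V\Sigma B)x_i+e_i,\qquad|e_i|\le\delta^2d^{O(1)}.
\]
With $\cF$ the field of the original triple, it follows that
\[
|\dot\mu-V\mu|\le\delta d^{O(1)},\qquad|\dot\Sigma-\delta\cF(\Sigma)|\le\delta^2d^{O(1)}.
\]
Take $\delta$ to be a sufficiently small inverse power of $d$. Then $|\mu|$ strictly decreases where $|\mu|=1$. By Lemma~\ref{lem:basin}, $h(\Sigma)$ strictly decreases where $\Sigma\in\partial\mathcal E$. So $\mathcal U$ is forward invariant.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The sign conditions \eqref{eq:regime} keep the covariance bounded, but they say little about its equilibria. Once the value matrix is allowed to be non-scalar, the number of positive definite sinks can be as small as zero and as large as $2^{\Theta(d^2)}$. Up to the constant in the exponent, the latter is the maximum for any quadratic field on the same state space.

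Some questions are left open. Our bounds place $d^{-2}\log_2\mathsf N(d)$ asymptotically between $1/4608$ and $1/2$. The constant $c$ that our proof gives for well-conditioned sinks is far smaller, so that result should be read as asymptotic. Our constructions also use an ill-conditioned matrix $B$, and we do not know the maximal number of sinks when $B=I_d$ and $V$ is symmetric. Finally, heads used in practice have low rank, and it would be useful to know how the count depends on that rank.

\appendix

\section{Proofs of technical results}\label{app}

\subsection{Proof of Lemma~\ref{lem:basin}}\label{app:basin}

Let $J=Df(y_*)$, so that $\|J\|\le2L^2$. For every $w$,
\[
|w|^2\le-2\langle\Pi w,Jw\rangle\le2|\Pi w||Jw|.
\]
This gives $\|J^{-1}\|\le2L$ and $\Pi\succeq(4L^2)^{-1}I$. Put $w=y-y_*$. On $\mathcal E$ we then have $|w|\le(2L^2)^{-1}$, and therefore
\[
\langle\nabla h,f\rangle=2\big\langle\Pi w,\,Jw+\tfrac12D^2f(w,w)\big\rangle\le-|w|^2+L^2|w|^3\le-\tfrac12|w|^2\le-\frac h{2L}.
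\]
If $|w|\le L^{-6}$, then $h\le L^{-11}\le(16L^6)^{-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:slowfast}}\label{app:slowfast}

Use $z-Hy$ as the new fast variable. This replaces $r_2$ by $r_2-(\delta/\eps)H(f+\eps r_1)$, which still has norm $L^{O(1)}$. We may therefore assume $H=0$.

Fix an $L$-sink $y_*$ of $f(\cdot,0)$, with Lyapunov matrix $\Pi$. Let $w_*=(y_*,0)$, $J=D_yf(w_*)$ and $K=D_zf(w_*)$. The equilibria of the full system are the zeros of
\[
\Theta=(f,-z)+\eps\,(r_1,\Gamma^{-1}r_2).
\]
The map $(f,-z)$ vanishes at $w_*$. Its Jacobian $D_0$ there is block triangular, and $\|D_0^{-1}\|\le L^{O(1)}$ by Lemma~\ref{lem:basin}. Also $\|\Gamma^{-1}\|\le2$. For large $\kappa$, the map $w\mapsto w-D_0^{-1}\Theta(w)$ is thus a contraction of a ball of radius $L^{O(1)}\eps$ about $w_*$. Let $w_\eps$ be its fixed point. Distinct $L$-sinks are at least $L^{-6}$ apart, so they give distinct points $w_\eps$.

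The Jacobian of the system at $w_\eps$ is $\diag(I,\delta^{-1}I)D_\eps$, where
\[
\|D_\eps-D_*\|\le L^{O(1)}\eps,\qquad D_*=\begin{pmatrix}J&K\\0&-\Gamma\end{pmatrix}.
\]
Let $a=1+4\|\Pi K\|^2$ and $Q=\diag(2\Pi,aI)$. For $w=(y,z)$,
\[
2\langle Qw,D_*w\rangle\le-2|y|^2+4\|\Pi K\||y||z|-a|z|^2\le-|w|^2.
\]
For large $\kappa$, it follows that $\cS(QD_\eps)\preceq-\frac12I$. Hence $2Q\diag(I,\delta I)$ is a Lyapunov matrix at $w_\eps$, and its norm is $L^{O(1)}$. The full field has norm at most $L^{O(1)}(1+\|\Gamma\|)/\delta$, which gives the stated $L'$. \qed

\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}

We construct a random map that expands volume strongly while its image stays in a moderate ball. Some point must then have many preimages.

Put $N=n^2$. Fix an integer $p$ so large that
\begin{equation}\label{eq:p}
\big(\sqrt{p/(2e)}-1\big)^{1/32}e^{-160}\ge200.
\end{equation}
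An $n\times n$ matrix $\Xi$ with independent standard Gaussian entries satisfies $\mathbb P(\|\Xi\|>2\sqrt n+t)\le e^{-t^2/2}$ \cite[Theorem II.13]{DS}. By this and the central limit theorem, $\Xi$ lies in
\[
\mathcal B=\{X:\ \|X\|\le3\sqrt n,\ \ (1-1/p)N\le|X|^2\le N\}
\]
with probability tending to $\frac12$. Its density is at most $(2\pi)^{-N/2}$, so $\operatorname{vol}(\mathcal B)\ge1$ for large $n$.

\paragraph{The random function}
For independent copies $\Xi_1,\dots,\Xi_p$ of $\Xi$, let
\[
\varphi(X)=p^{-1/2}n^{1-p}\tr(\Xi_1X\Xi_2X\cdots\Xi_pX).
\]
The monomials in the entries of the $\Xi_j$ that occur in this trace are orthonormal. Hence
\[
\E\,\varphi(X)\varphi(X')=\frac Np\Big(\frac{\langle X,X'\rangle}N\Big)^p.
\]
Fix $X\in\mathcal B$. Let $q=|X|^2/N$, and let $H_1$ be the $N\times N$ Hessian of $\varphi$ at $X$. Differentiating the covariance gives, for $N\ge p$,
\[
\E|\nabla\varphi(X)|^2=(N+p-1)q^{p-1}\le2N,\qquad\E H_1^2=v\big(I+(p-2)\pi_X\big).
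\]
Here $\pi_X$ is the orthogonal projection onto the line through $X$, and
\[
v=(p-1)\frac{N+p-1}N\,q^{p-2}\ge p(1-1/p)^{p-1}\ge p/e.
\]
The second derivative of the trace in directions $U,U'$ is a sum of $p(p-1)$ terms of the form $\tr(M_1UM_2U')$. Each is at most $\|M_1\|\|M_2\||U||U'|$ in absolute value. Therefore
\[
\|H_1\|\le p^23^{p-2}\prod_{j=1}^p\frac{\|\Xi_j\|}{\sqrt n}.
\]
So $\E\|H_1\|^4\le M$ for an integer $M$ that depends only on $p$.

Let $\psi$ be $M^{-1/2}$ times the sum of $M$ independent copies of $\varphi$. Its Hessian at $X$ is $H=M^{-1/2}\sum_\alpha H_\alpha$, where the $H_\alpha$ are independent and centered. Thus $\E H^2=\E H_1^2$ and $\E|\nabla\psi(X)|^2\le2N$. Expanding $H^4$ and using $\tr((H_1H_2)^2)\le\tr(H_1^2H_2^2)$, we get, for large $n$,
\[
\frac1N\E\tr H^4\le\frac{\E\|H_1\|^4}M+\frac3N\tr\big((\E H_1^2)^2\big)\le1+3v^2\Big(1+\frac{p^2}N\Big)\le4v^2.
\]
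Let $\xi_1,\dots,\xi_N$ be the eigenvalues of $H$. Apply the Paley--Zygmund inequality to $\xi_j^2$ with a uniformly random index $j$. It shows that the expected fraction of indices with $\xi_j^2\ge v/2$ is at least $1/16$. Consequently,
\begin{equation}\label{eq:fraction}
\mathbb P\big(\#\{j:\xi_j^2\ge v/2\}\ge N/32\big)\ge1/32.
\end{equation}

\paragraph{Small eigenvalues}
Let $\zeta$ be independent of $\psi$ and uniform on $[-1,1]$. Put $\Psi_0(X)=\nabla\psi(X)+\zeta X$. For every real $\xi$ and every $t>0$,
\[
\E\log_+\frac1{|\xi+\zeta|}\le1,\qquad\mathbb P(|\xi+\zeta|<t)\le t.
\]
By Markov's inequality and union bounds, each of the following four conditions fails with probability at most $1/160$ when $n$ is large:
\[
|\nabla\psi(X)|\le18n,\qquad\sum_j\log_+\frac1{|\xi_j+\zeta|}\le160N,\qquad\min_j|\xi_j+\zeta|\ge\frac1{160N},
\]
and all $Mp$ Gaussian matrices have operator norm at most $3\sqrt n$. Call $X$ \emph{good} if these four conditions and the event in \eqref{eq:fraction} hold. Each $X\in\mathcal B$ is good with probability at least $1/32-4/160=1/160$. By \eqref{eq:p}, at a good point
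\[
|\Psi_0(X)|\le19n,\qquad|\det D\Psi_0(X)|\ge200^N,\qquad\|D\Psi_0(X)^{-1}\|\le160N.
\]

\paragraph{Counting preimages}
By Fubini's theorem, for some realization the set $\mathcal G\subset\mathcal B$ of good points has volume at least $1/160$. The area formula \cite[Section 3.3]{EG} gives
\[
\int\#\big(\mathcal G\cap\Psi_0^{-1}(C)\big)\,\mathrm dC=\int_{\mathcal G}|\det D\Psi_0(X)|\,\mathrm dX\ge\frac{200^N}{160}.
\]
The integrand on the left vanishes outside the ball $|C|\le19\sqrt N$. That ball has volume at most $(19\sqrt{2\pi e})^N\le79^N$. For large $n$, some $C$ in it therefore has at least $(200/79)^N/160\ge2^N$ preimages in $\mathcal G$.

Take $\Psi=\Psi_0-C$. The gradient of $\psi$ is a sum of $Mp$ transposed products of $2p-1$ factors. Its scalar prefactor is at most $1$ and can be absorbed into a constant factor. So $\Psi$ has the required form. \qed

\end{document}
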